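\documentclass[10pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\F}{\mathbb{F}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\Sk}{\mathcal{S}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\DL}{\mathbb{DL}}
\newcommand{\ba}{\mathbf{a}}
\DeclareMathOperator{\rev}{rev}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\Res}{Res}
\DeclareMathOperator{\GL}{GL}

\title{Canonical block-structures for symmetric linearization formulas}
\author{Claude}
\date{Autonomous unpublished manuscript}

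\begin{document}
\maketitle

\begin{abstract}
Many families of block-symmetric linearizations of a matrix polynomial $P(\lambda)$ of degree $k$ have been constructed, and their properties have been established one family at a time. Bueno, Martin, P\'erez, Song and Viviano showed that the Fiedler-like ones are generated by four simple pencils, called skeletons. In this paper we classify, up to congruence, all symmetric linearizations that are given by a formula, that is, by noncommutative rational expressions in the coefficients of $P(\lambda)$, with real or complex constants, that do not depend on the size of $P(\lambda)$. A complete invariant is a square-free scalar polynomial $d(\lambda)$, defined up to the square of a constant. A class contains a division-free formula if and only if $\deg d\le k-1$, and then it contains an explicit block-symmetric skeleton. The four known skeletons correspond to $d=1$ and $d=\lambda$. In particular, every division-free symmetric formula is congruent, by a rational transformation, to a pencil in $\DL(P)$. Whenever such a formula produces a regular pencil, the congruence is well defined, the pencil is a strong linearization, no root of $d$ is an eigenvalue, and eigenvectors for finite eigenvalues are recovered without divisions. For real formulas, $d$ also determines how the sign characteristic changes. Finally, for coefficients of norm at most one, each skeleton has the smallest absolute eigenvalue condition numbers among the division-free formulas in its class, up to a factor that depends only on the competing formula.
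\end{abstract}

\section{Introduction}

The eigenvalues of an $n\times n$ matrix polynomial
\begin{equation}\label{eq:poly}
P(\lambda)=\sum_{i=0}^k A_i\lambda^i
\end{equation}
are usually computed from a \emph{linearization}, a $kn\times kn$ pencil with the same spectral information. When $P(\lambda)$ is symmetric or Hermitian, one wants a linearization with the same structure. Several sources of such pencils are known. They include the vector space $\DL(P)$ \cite{HMMT,MMMM} and its extension in \cite{NNT}, the block-tridiagonal pencil of \cite{AV}, the block-symmetric generalized Fiedler pencils with repetition (GFPR) \cite{BDFR}, and the symmetric members of the family of block Kronecker pencils \cite{DLPV}. The same questions arise for each of them. For which polynomials is the pencil a linearization? How are eigenvectors recovered? What happens to the sign characteristic \cite{AT,BBFF,BDF}, and to the conditioning of the eigenvalues \cite{BDFM,HMT}?

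Bueno, Martin, P\'erez, Song and Viviano \cite{BMPSV} proposed to approach block-symmetric pencils through canonical forms. They proved that every block-symmetric GFPR is obtained by a block-congruence from one of four pencils $\mathcal O_1^P$, $\mathcal O_2^P$, $\mathcal E_1^P$ and $\mathcal E_2^P$, which they called skeletons. Their aim was to isolate what is essential in a symmetric linearization, and they singled out each skeleton as a candidate for the best numerical behavior in the family that it generates. Their theorem depends on the way in which the GFPR are constructed. It leaves open which symmetric linearizations exist at all, and whether a construction not yet discovered could behave differently.

The goal of this paper is to find canonical forms without any assumption on the method of construction. The pencils listed above have one feature in common: their blocks are expressions in $A_0,\dots,A_k$, and possibly in some matrix parameters, and the expressions are the same for every $n$. We call any $k\times k$ block pencil of this kind a \emph{linearization formula} if, generically, it is regular and has the eigenvalues of $P(\lambda)$. Sums, products, inverses and real or complex constants are allowed. The formula is \emph{division-free} if no inverses are needed. We prove the following results.
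\begin{itemize}
\item[(i)] Symmetric formulas are classified, up to congruence by matrices of rational expressions, by a square-free scalar polynomial $d(\lambda)$, which we call the \emph{type} (Theorem~\ref{thm:rational}).
\item[(ii)] The types of the division-free symmetric formulas are exactly those of degree at most $k-1$. Each of these formulas is congruent to an explicit skeleton $\Sk_d$, and the congruence is valid at every polynomial for which the formula gives a regular pencil (Theorem~\ref{thm:main}). This is our main result. It implies that $\DL(P)$ meets the class of every division-free symmetric formula. It also implies that the four skeletons of \cite{BMPSV} represent, up to a scalar factor, all such formulas that exclude no eigenvalues other than $0$ and $\infty$.
\item[(iii)] Every division-free formula, symmetric or not, is a strong linearization whenever it is regular, and it has a division-free rule for recovering eigenvectors at finite eigenvalues (Theorem~\ref{thm:strong}).
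\item[(iv)] A division-free symmetric formula that works for all regular polynomials is unique, up to a scalar factor and a congruence that is division-free in both directions (Theorem~\ref{thm:companion}). For division-free symmetric formulas with real constants, the type determines the sign characteristic at finite eigenvalues (Theorem~\ref{thm:sign}).
\item[(v)] For coefficients and parameters of norm at most one, $\Sk_d$ minimizes the absolute condition number of every simple eigenvalue among the division-free formulas of type $d$, up to a constant that depends only on the competing formula (Theorem~\ref{thm:cond}). In this sense the expectation in \cite{BMPSV} is correct.
\end{itemize}

For a single matrix with simple eigenvalues, it is classical that two nonsingular symmetrizers differ by a polynomial in the matrix \cite{TZ}, and symmetric linearizations attached to scalar polynomials of any degree were constructed in \cite{NNT}. The content of (i) is that, for a formula, the scalar multiplier cannot depend on $P(\lambda)$. The degree bound in (ii) is a noncommutative phenomenon, since for a fixed $n$ one can always clear denominators by multiplying by a scalar. Statement (iii) extends the Strong Linearization Theorem of \cite{MMMM} from the ansatz spaces to all division-free formulas. General notions of companion pencil were studied in \cite{DDM}, where it is shown that structured companion forms do not exist for even degree, and in \cite{DH} for scalar polynomials. The closest result we know in free algebra states that two noncommutative polynomials with the same eigenvalues at all matrix points are intertwined \cite{SV,V}.

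Our proofs borrow the cyclic derivative \cite{RSS}, the controllability and observability arguments of realization theory, evaluation at block-triangular points \cite{KVV}, and the use of maximal lattices from the arithmetic theory of quadratic forms. The degree bound also relies on a theorem of Helton, Klep and Vol\v{c}i\v{c} \cite{HKV}.

The paper is organized as follows. Section~\ref{sec:notation} fixes the notation and states the known results that we use. Section~\ref{sec:formulas} introduces linearization formulas, and Section~\ref{sec:skeletons} introduces types and skeletons. The classification is proved in Section~\ref{sec:main}, and its consequences in Section~\ref{sec:consequences}. The two most technical proofs are given in the Appendix.

\section{Notation and background}\label{sec:notation}

Throughout the paper, $\F$ is $\RR$ or $\C$, and $k\ge2$ is fixed. A square matrix polynomial is \emph{regular} if its determinant is not identically zero. A pencil $L(\lambda)$ is a \emph{linearization} of \eqref{eq:poly} if it is unimodularly equivalent to $I\oplus P(\lambda)$. It is a \emph{strong linearization} if, in addition, $\rev L(\lambda):=\lambda L(1/\lambda)$ is a linearization of $\rev P(\lambda):=\lambda^kP(1/\lambda)$. A strong linearization of a regular polynomial has size $kn$.

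To speak about formulas, we replace the coefficients by noncommuting variables. Let $\ba=(a_0,\dots,a_k,b_1,\dots,b_m)$, where $m\ge 0$ and the $b_j$ stand for matrix parameters. Let $R=\F\langle\ba\rangle$ be the free algebra, and let $\D$ be the free skew field of noncommutative rational functions in $\ba$ \cite{Cohn,KVV}. The variable $\lambda$ is central. From now on,
\[
P=P(\lambda):=\sum_{i=0}^k a_i\lambda^i\in R[\lambda],\qquad P(\infty):=a_k .
\]
For Laurent series $f,g\in\D((\lambda^{-1}))$, we write $f\equiv g$ if $f-g\in\D[\lambda]$. This relation is preserved under multiplication by elements of $\D[\lambda]$ on either side.

A \emph{point of size $n$} is a tuple $A=(A_0,\dots,A_k,B_1,\dots,B_m)$ of complex $n\times n$ matrices. A matrix $M$ over $\D$ is represented by expressions built from matrices over $R$ by sums, products and inverses. It is \emph{defined at $A$} if one of these expressions can be evaluated at $A$. The value does not depend on the expression, and we denote it by $M_A$. Thus $P_A$ is the polynomial \eqref{eq:poly}. A property holds \emph{at generic points} if, for every sufficiently large $n$, it holds on a nonempty Zariski open set of points of size $n$. We use the following standard facts; see \cite{KVV}, \cite[Lemma 2.2]{HKV} and \cite[Chapter 2]{Cohn}.
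\begin{itemize}
\item[(F1)] A matrix over $\D$ is defined at generic points. It is zero (resp.\ invertible) if and only if its value at generic points is zero (resp.\ invertible).
\item[(F2)] Every submodule of a free right $R$-module is free, of a uniquely determined rank. Every ascending chain of $k$-generated submodules of a free right $R$-module terminates.
\end{itemize}

We denote by $\star$ the $\F$-linear involution of $\D[\lambda]$ that fixes $\lambda$ and the variables, and reverses products. On matrices it acts by $(M^\star)_{ij}=(M_{ji})^\star$. If $A^T$ is the tuple of the transposes of the matrices in $A$, then
\[
(M^\star)_A=(M_{A^T})^T .
\]
When the entries of $M$ have degree at most one in $\ba$, the matrix $(M^\star)_A$ is the block-transpose of $M_A$. In that case, $M^\star=M$ means that $M$ is block-symmetric.

A square matrix over $R$ is \emph{full} if it is invertible over $\D$. It is an \emph{atom} if it is not invertible over $R$ and is not a product of two square matrices that are not invertible over $R$. Two square matrices $G$, $G'$ are \emph{stably associated} if $G\oplus I=U(G'\oplus I)U'$ for identity matrices of suitable sizes and some $U$, $U'$ invertible over $R$. Stably associated matrices have isomorphic cokernels.

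\begin{theorem}[{\cite[Theorem 2.12]{HKV}}]\label{thm:HKV}
Let $\F=\C$, let $\ell$ be an atom, and let $G$ be a full matrix over $R$. Suppose that $\det \ell_A=0$ implies $\det G_A=0$, for points $A$ of all sizes. Then $G=G_1G_2G_3$ for some square matrices $G_i$ over $R$, with $G_2$ stably associated to $\ell$.
\end{theorem}

We also need a simple observation about determinants.

\begin{lemma}\label{lem:irred}
For each $n$, $\det P_A(\lambda)$ is an irreducible polynomial in $\lambda$ and the entries of $A$. The polynomials
\[
\pi_t(A):=\det P_A(t),\qquad t\in\C\cup\{\infty\},
\]
are irreducible, pairwise nonproportional, and invariant under $A\mapsto A^T$.
\end{lemma}
\begin{proof}
The invertible substitution $A_0\mapsto A_0-\sum_{i\ge1}\lambda^iA_i$ turns $\det P_A(\lambda)$ into $\det A_0$, which is irreducible. The same argument applies to $\pi_t$ for finite $t$, and $\pi_\infty=\det A_k$. For $t\neq t'$ there is a regular polynomial that has $t$, but not $t'$, as an eigenvalue. The invariance is clear.
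\end{proof}

\section{Linearization formulas}\label{sec:formulas}

In this section we define the pencils to be classified, and we establish those of their properties that do not depend on symmetry.

\subsection{Definition and examples}

\begin{definition}\label{def:formula}
A pencil $L=\lambda X+Y$, with $X,Y\in\D^{k\times k}$, is a \emph{linearization formula}, or simply a \emph{formula}, if at generic points
\begin{equation}\label{eq:det}
\det L_A(\lambda)=c(A)\det P_A(\lambda)\quad\text{for some scalar }c(A)\neq0 .
\end{equation}
It is \emph{division-free} if $X,Y\in R^{k\times k}$, and \emph{symmetric} if $L^\star=L$. Two symmetric formulas $L_1$, $L_2$ are \emph{congruent} if $L_1=U^\star L_2U$ for some $U\in\GL_k(\D)$.
\end{definition}

Note that $U$ does not depend on $\lambda$. Note also that $\rev L$ is a formula for $\rev P$, with the same function $c$.

\begin{example}
The nonzero pencils in $\DL(P)$ are division-free symmetric formulas. So are the block-symmetric GFPR, with their matrix assignments taken as parameters. Each of the four families in \cite{BMPSV} is a single division-free symmetric formula, whose parameters are the arbitrary blocks in its definition. The block-tridiagonal pencil of \cite{AV} for even $k$ is a symmetric formula with an entry $-a_k^{-1}$.
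\end{example}

\begin{remark}
For a symmetric pencil with $X$ invertible, it is enough to require \eqref{eq:det} at the real symmetric points, of all sizes, at which $L$ is defined and $X_A$ and $A_k$ are invertible. Indeed, the condition then extends to complex symmetric points by Zariski density. For generic $A$, the tuple $A\oplus A^T$ is self-adjoint for a nondegenerate symmetric bilinear form, so it is similar to a complex symmetric tuple. Since $L_{A^T}=(L_A)^T$, it follows that $(\det L_A)^2$ is proportional to $(\det P_A)^2$, which gives \eqref{eq:det}.
\end{remark}

If $L$ is division-free, then $c$ is a polynomial, by Lemma~\ref{lem:irred} and Gauss's lemma. Hence the equality in \eqref{eq:det} holds at every point of large size. A point of small size can be replaced by a direct sum of copies of itself, and we do so without further comment. In particular, if $L_A$ is regular, then so is $P_A$, and their determinants are proportional.

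\subsection{Recovering the polynomial from a formula}

Let $L$ be a formula. Since $\det X_A=c(A)\det A_k$, the matrix $X$ is invertible. We put
\[
C:=-YX^{-1},\qquad\text{so that}\qquad L^{-1}=X^{-1}(\lambda I-C)^{-1}.
\]
For every nonzero $g\in\F[\lambda]$ the matrix $g(C)$ is invertible, because generically no eigenvalue of $P_A$ is a root of $g$. Thus $g(C)$ makes sense for all $g\in\F(\lambda)$.

We regard $V:=\D^k$ as a right $\D[\lambda]$-module in which $\lambda$ acts as $C$. For a column $\alpha=\sum_i\alpha_i\lambda^i\in\D[\lambda]^k$ we write $[\alpha]:=\sum_iC^i\alpha_i\in V$. Then $\alpha-[\alpha]\in L\,\D[\lambda]^k$.

The module $V_P:=\D[\lambda]/P\,\D[\lambda]$ has the basis $1,\lambda,\dots,\lambda^{k-1}$ over $\D$. In this basis $\lambda$ acts as the companion matrix $C_P$ given by
\[
C_Pe_i=e_{i+1}\quad(i<k),\qquad C_Pe_k=-\sum_{i=0}^{k-1}e_{i+1}a_ia_k^{-1},
\]
and we have the usual realization
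\begin{equation}\label{eq:realization}
P^{-1}=a_k^{-1}e_k^T(\lambda I-C_P)^{-1}e_1 .
\end{equation}

The next theorem extracts algebraic structure from the scalar identity \eqref{eq:det}. Its proof is given in the Appendix.

\begin{theorem}\label{thm:structure}
Let $L$ be a linearization formula.
\begin{itemize}
\item[\rm(a)] The module $V$ is simple and isomorphic to $V_P$.
\item[\rm(b)] Every matrix over $\D$ that commutes with $C$ equals $g(C)$ for some $g\in\F(\lambda)$.
\item[\rm(c)] There are a column $\alpha$ and a row $\beta$ over $\D[\lambda]$ such that
\begin{equation}\label{eq:ab}
\beta L^{-1}\alpha\equiv P^{-1}.
\end{equation}
If $L$ is division-free, then $\alpha$ and $\beta$ can be chosen over $R[\lambda]$.
\end{itemize}
\end{theorem}

The last assertion allows us to pass from generic points to all points.

\begin{theorem}\label{thm:strong}
Let $L$ be a division-free formula, and let $\alpha$, $\beta$ be over $R[\lambda]$ and satisfy \eqref{eq:ab}. Let $A$ be any point such that $L_A$ is regular.
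\begin{itemize}
\item[\rm(a)] The matrix $\beta_AL_A^{-1}\alpha_A-P_A^{-1}$ is a polynomial in $\lambda$.
\item[\rm(b)] The pencil $L_A$ is a strong linearization of $P_A$.
\item[\rm(c)] For each finite eigenvalue $\delta$, the matrix $\beta_A(\delta)$ maps $\ker L_A(\delta)$ isomorphically onto $\ker P_A(\delta)$.
\end{itemize}
\end{theorem}
\begin{proof}
As a function of $(\lambda,A)$, the matrix in (a) is a polynomial matrix divided by $c(A)\det P_A(\lambda)$. At generic points it is a polynomial in $\lambda$. By Lemma~\ref{lem:irred}, $\det P_A(\lambda)$ divides the numerator. Only the denominator $c(A)$ remains, and (a) follows.

Consider the homomorphism of $\C[\lambda]$-modules
\[
\varphi:\C[\lambda]^{kn}/L_A\C[\lambda]^{kn}\longrightarrow\C(\lambda)^n/\C[\lambda]^n,\qquad \xi\longmapsto\beta_AL_A^{-1}\xi .
\]
By (a), its image contains $P_A^{-1}\C[\lambda]^n/\C[\lambda]^n$, which is isomorphic to the cokernel of $P_A$. The cokernels of $L_A$ and $P_A$ both have dimension $\deg\det P_A$ over $\C$. Hence $\varphi$ is an isomorphism onto $P_A^{-1}\C[\lambda]^n/\C[\lambda]^n$. Therefore $L_A$ and $P_A$ have the same nontrivial invariant factors, and $L_A$ is a linearization. Applying this conclusion to the formula $\rev L$ gives (b).

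Let $0\neq z\in\ker L_A(\delta)$. Then $L_A^{-1}X_Az=z/(\lambda-\delta)$, so the class of $X_Az$ is nonzero. Its image under $\varphi$ is the class of $\beta_A(\delta)z/(\lambda-\delta)$. Thus $\beta_A(\delta)z$ is a nonzero vector in $\ker P_A(\delta)$. The two kernels have the same dimension by (b), and (c) follows.
\end{proof}

\section{Types and skeletons}\label{sec:skeletons}

In this section we introduce the invariant that classifies symmetric formulas, and the block-symmetric pencils that serve as canonical forms.

\begin{definition}
Let $d\in\F[\lambda]$ be nonzero and square-free. A symmetric formula $L$ has \emph{type $d$} if
\[
\omega^\star L^{-1}\omega\equiv d\,P^{-1}\quad\text{for some }\omega\in\D[\lambda]^k .
\]
The \emph{exclusion set} $E(d)$ consists of the complex roots of $d$, together with $\infty$ if $k-\deg d$ is even.
\end{definition}

Congruent formulas have the same types. If $L$ has type $d$ and $0\neq\gamma\in\F$, then $L$ also has type $\gamma^2d$, and $\gamma L$ has type $\gamma d$. We write
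\[
\Lambda_s:=\begin{bmatrix}\lambda^s&\cdots&\lambda&1\end{bmatrix},\qquad
K_s:=\begin{bmatrix}-1&\lambda\\&\ddots&\ddots\\&&-1&\lambda\end{bmatrix}\in\F[\lambda]^{s\times(s+1)} .
\]

\begin{example}\label{ex:DL}
The pencil $L\in\DL(P)$ with ansatz vector $v\neq0$ satisfies $L\Lambda_{k-1}^T=vP$ \cite{MMMM}. Hence $v^TL^{-1}v=(\Lambda_{k-1}v)P^{-1}$. If the ansatz polynomial $\Lambda_{k-1}v$ is square-free, it is therefore a type of $L$.
\end{example}

\subsection{The block-structure of the skeletons}

We first recall two pencils from \cite{BMPSV}. For $Q=\sum_iq_i\lambda^i$ of degree $2s+1$ or $2s+2$, put
\[
M:=\diag(\lambda q_{2s+1}+q_{2s},\ \dots,\ \lambda q_1+q_0).
\]
Let $\Sigma^Q$ be the first of the following pencils if $\deg Q$ is odd, and the second one if $\deg Q$ is even:
\[
\mathcal O_1^Q=\left[\begin{array}{c|c}M&K_s^T\\\hline K_s&0\end{array}\right],\qquad
\mathcal E_2^Q=\left[\begin{array}{cc|c}-q_{2s+2}&\lambda q_{2s+2}e_1^T&0\\ \lambda q_{2s+2}e_1&M&K_s^T\\\hline0&K_s&0\end{array}\right].
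\]
We denote by $e$ the coordinate vector that corresponds to the last row of $M$.

Now let $d$ be square-free of degree $r\le k-1$. Division of $P$ by $d$ gives
\begin{equation}\label{eq:partial}
\frac{P}{d}=Q+\rho,\qquad \rho=\sum_{d(t)=0}\frac{P(t)}{d'(t)(\lambda-t)}=\sum_{j\ge0}p_j\lambda^{-j-1}.
\end{equation}
Here $Q$ has degree $k-r\geq 1$, and its leading coefficient is a nonzero multiple of $a_k$. The coefficients of $Q$ and the $p_j$ are $\F$-linear combinations of $a_0,\dots,a_k$. Let $T:=[p_{i+j}]$ and $T':=[p_{i+j+1}]$, where $0\le i,j<r$, and let $p$ be the first column of $T$.

\begin{definition}
The \emph{skeleton} associated with $d$ is the $k\times k$ block-symmetric pencil
\[
\Sk_d:=\left[\begin{array}{c|c}\Sigma^Q&e\,p^\star\\\hline p\,e^T&T'-\lambda T\end{array}\right].
\]
If $r=0$, the last block-row and block-column are absent.
\end{definition}

The use of partial fractions here is related to the secular linearizations of \cite{BR}.

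\begin{example}\label{ex:four}
For $d=1$ we obtain $\mathcal O_1^P$ if $k$ is odd, and $\mathcal E_2^P$ if $k$ is even. For $d=\lambda$ we have $p=T=a_0$ and $T'=0$. Up to a symmetric block-permutation, $\Sk_\lambda$ is the pencil $\mathcal O_2^P$ of \cite{BMPSV} if $k$ is odd, and the pencil $\mathcal E_1^P$ if $k$ is even. For $k=3$ and $d=\lambda^2+1$,
\[
\Sk_d=\left[\begin{array}{c|cc}\lambda a_3+a_2&p_0&p_1\\\hline p_0&p_1-\lambda p_0&-p_0-\lambda p_1\\ p_1&-p_0-\lambda p_1&\lambda p_0-p_1\end{array}\right],\qquad p_0=a_1-a_3,\quad p_1=a_0-a_2 .
\]
\end{example}

\subsection{The skeletons as formulas}

We continue to write $e$ for the coordinate vector above, padded with zeros to length $k$. Let $N$ be the principal submatrix of $\Sk_d$ obtained by deleting the row and the column that correspond to $e$.

\begin{proposition}\label{prop:skeleton}
Let $d$ be square-free with $\deg d\le k-1$. The Schur complement of $N$ in $\Sk_d$ is $P/d$. At points of size $n$,
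\[
\det N_A=\gamma\,d(\lambda)^n\prod_{t\in E(d)}\pi_t(A),\qquad \det(\Sk_d)_A=\gamma\det P_A(\lambda)\prod_{t\in E(d)}\pi_t(A),
\]
for a constant $\gamma\ne0$. Hence $\Sk_d$ is a division-free symmetric formula of type $d$. The pencil $(\Sk_d)_A$ is regular if and only if $P_A$ is regular and has no eigenvalue in $E(d)$.
\end{proposition}
\begin{proof}
Let $W$ be the Vandermonde matrix with rows $(1,t,\dots,t^{r-1})$, where $t$ runs over the roots of $d$. By \eqref{eq:partial},
\begin{equation}\label{eq:vander}
\lambda T-T'=W^T\diag\Bigl(\frac{(\lambda-t)P(t)}{d'(t)}\Bigr)_t\,W,\qquad (\lambda T-T')^{-1}p=W^{-1}\Bigl(\frac1{\lambda-t}\Bigr)_t .
\end{equation}
It follows that $p^\star(\lambda T-T')^{-1}p=\rho$.

We eliminate the rows and columns of $N$ in three steps. First, eliminating $T'-\lambda T$ adds $\rho$ to the last diagonal entry of $M$. Second, if $k-r$ is even, eliminating $-q_{2s+2}$ adds $\lambda^2q_{2s+2}$ to the first diagonal entry of $M$. Call the resulting matrix $M'$. Third, we eliminate the first $s$ rows of $M'$ together with the rows of $K_s$. The first $s$ columns of $K_s$ form a triangular matrix with diagonal entries $-1$, so this pivot has determinant $\pm1$. Since $K_s\Lambda_s^T=0$, what remains is $\Lambda_sM'\Lambda_s^T=Q+\rho=P/d$.

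Multiplying the determinants of the pivots gives the two identities. Finally, $e^T\Sk_d^{-1}e=dP^{-1}$.
\end{proof}

\section{Symmetric formulas as congruences of the skeletons}\label{sec:main}

We first classify all symmetric formulas. We then determine which classes contain division-free ones.

\subsection{The congruence classes}

Let $L$ be a symmetric formula, and put $\langle u,v\rangle:=u^\star L^{-1}v$ for $u,v\in V$. Since $C^\star X^{-1}=X^{-1}C$, we have
\[
\langle g(C)u,v\rangle=\langle u,g(C)v\rangle\quad(g\in\F(\lambda)),\qquad
\langle u,g(C)v\rangle\equiv g\,\langle u,v\rangle\quad(g\in\F[\lambda]).
\]
Moreover, $\omega_1^\star L^{-1}\omega_2\equiv\langle[\omega_1],[\omega_2]\rangle$ for $\omega_1,\omega_2\in\D[\lambda]^k$. If $u\ne0$, the vectors $v$ with $\langle u,v\rangle=0$ form a proper submodule of the simple module $V$. Thus $\langle u,v\rangle\neq0$ whenever $u$ and $v$ are nonzero.

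We call $u\in V$ a \emph{root vector} if $u\neq0$ and $\sum_iC^iua_i=0$. Root vectors are the images of $1$ under the nonzero homomorphisms $V_P\to V$. By Theorem~\ref{thm:structure}(a,b), if $u$ is a root vector, then the root vectors are exactly the vectors $g(C)u$ with $0\neq g\in\F(\lambda)$. Furthermore, the Krylov matrix
\[
\K(u):=\begin{bmatrix}u&Cu&\cdots&C^{k-1}u\end{bmatrix}
\]
is invertible.

Suppose that $\langle v,u\rangle\equiv gP^{-1}$ with $0\neq g\in\F[\lambda]$. Then $u$ is a root vector. Indeed, $gP^{-1}\not\equiv0$, so $u$ and $v$ are nonzero, and multiplication by $P$ on the right gives $\langle v,\sum_iC^iua_i\rangle=0$.

\begin{lemma}\label{lem:omega}
For every symmetric formula $L$ there are $\omega\in\D[\lambda]^k$ and $0\ne f\in\F[\lambda]$ such that $[\omega]$ is a root vector and
\begin{equation}\label{eq:omega}
f\,\omega^\star L^{-1}\omega\equiv P^{-1}.
\end{equation}
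If $L$ is division-free, then $\omega$ can be chosen over $R[\lambda]$. If $f=dh^2$, with $d,h\in\F[\lambda]$ and $d$ square-free, then $L$ has type $d$.
\end{lemma}
\begin{proof}
Take $\alpha$, $\beta$ as in Theorem~\ref{thm:structure}(c), and put $u=[\alpha]$, $v=[\beta^\star]$. Then $\langle v,u\rangle\equiv P^{-1}$ and, applying $\star$, $\langle u,v\rangle\equiv P^{-1}$. Hence $u$ and $v$ are root vectors, and $v=(g_1/g_2)(C)u$ for some coprime polynomials $g_1$, $g_2$. Choose polynomials $h_1$, $h_2$ with $h_1g_1+h_2g_2=1$, and put
\[
\omega:=h_1\beta^\star+h_2\alpha,\qquad f:=g_1g_2 .
\]
Then $u=g_2(C)[\omega]$ and $v=g_1(C)[\omega]$, which gives \eqref{eq:omega}. For the last assertion, note that $(dh\omega)^\star L^{-1}(dh\omega)\equiv dP^{-1}$.
\end{proof}

\begin{theorem}\label{thm:rational}
Every symmetric formula has a type, which is unique up to a factor $\gamma^2$ with $0\neq\gamma\in\F$. Every nonzero square-free polynomial occurs as a type. Two symmetric formulas are congruent if and only if they have the same type, and then the congruence matrix is unique up to sign.
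\end{theorem}
\begin{proof}
A type exists by Lemma~\ref{lem:omega}. Suppose that $\langle u_i,u_i\rangle\equiv d_iP^{-1}$ for $i=1,2$. The $u_i$ are root vectors, so $g_1(C)u_1=g_2(C)u_2$ for some nonzero polynomials $g_1$, $g_2$. Then $g_1^2d_1P^{-1}\equiv g_2^2d_2P^{-1}$, and so $g_1^2d_1=g_2^2d_2$. Since the $d_i$ are square-free, $g_1/g_2$ is constant.

Given $d$, let $\eta_j$ be the coefficient of $\lambda^{-j-1}$ in $dP^{-1}$. Put $H:=[\eta_{i+j}]$ and $H':=[\eta_{i+j+1}]$, where $0\le i,j<k$. If $\langle u,u\rangle\equiv dP^{-1}$, then $u^\star X^{-1}C^ju=\eta_j$. With $\K=\K(u)$ we obtain
\begin{equation}\label{eq:hankel}
(X^{-1}\K)^\star L\,(X^{-1}\K)=\K^\star X^{-1}(\lambda I-C)\K=\lambda H-H' .
\end{equation}
Thus all formulas of type $d$ are congruent to each other.

Let $H_0$ be the matrix $H$ for $d=1$. It is antitriangular, with $a_k^{-1}$ on the antidiagonal. By \eqref{eq:realization}, for any $d$,
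\begin{equation}\label{eq:H}
H=H_0\,d(C_P),\qquad \lambda H-H'=H(\lambda I-C_P).
\end{equation}
Hence $\lambda H-H'$ is a symmetric formula. It has type $d$, as the choice $\omega=He_1$ shows.

Finally, if $U^\star LU=L$, then $U^\star$ commutes with $C$, so $U^\star=g(C)$ for some $g\in\F(\lambda)$. Then $X=g(C)Xg(C^\star)=g(C)^2X$, and $g=\pm1$.
\end{proof}

The exclusion set can be read off from the determinant.

\begin{lemma}\label{lem:parity}
Let $L$ be a symmetric formula of type $d$. For all large $n$, the exponent of $\pi_t$ in the factorization of the rational function $c$ is odd if and only if $t\in E(d)$.
\end{lemma}
\begin{proof}
Let $r=\deg d$. By \eqref{eq:H}, $\det H_A$ is a nonzero constant times $\pi_\infty^{-k-r}\prod_{d(t)=0}\pi_t$. By \eqref{eq:hankel}, $H=\K^\star X^{-1}\K$. Since $\det X_A=c\,\pi_\infty$, there is a constant $\gamma\neq0$ with
\[
c(A)=\gamma\,\det\K_A\,\det\K_{A^T}\;\pi_\infty(A)^{k+r-1}\prod_{d(t)=0}\pi_t(A)^{-1}.
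\]
By Lemma~\ref{lem:irred}, each $\pi_t$ has the same exponent in $\det\K_A$ and in $\det\K_{A^T}$.
\end{proof}

\subsection{The division-free formulas}

The obstruction to removing divisions is the following lemma, which is proved in the Appendix. Its commutative analogue is false, since a single commutative polynomial can be a product of any number of linear forms.

\begin{lemma}\label{lem:lattice}
Let $G_0=G_0^\star$ be a full $k\times k$ matrix over $\C\langle\ba\rangle$. Let $\ell_1,\dots,\ell_\nu$ be nonzero, pairwise nonproportional, homogeneous linear forms in $\ba$. Suppose that, for all large $n$, each $\det(\ell_j)_A$ has odd exponent in $\det(G_0)_A$. Then $\nu\le k$.
\end{lemma}

The next lemma shows that a congruence between division-free formulas has no poles at the points of interest.

\begin{lemma}\label{lem:special}
Let $L_1=U^\star L_2U$, where $L_1$, $L_2$ are division-free symmetric formulas and $U\in\GL_k(\D)$. If $(L_1)_A$ and $(L_2)_A$ are regular, then $U$ and $U^\star$ are defined and invertible at $A$.
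\end{lemma}
\begin{proof}
Choose $t\in\F$ such that $(L_1)_A(t)$ and $(L_2)_A(t)$ are invertible. Replace $L_i$ by $\lambda L_i(t+1/\lambda)$ and $P$ by $\lambda^kP(t+1/\lambda)$. The coefficients of the new polynomial arise from $a_0,\dots,a_k$ by an invertible linear change of variables, which commutes with $\star$. The matrix $U$ is unchanged. So we may assume that the leading coefficients $X_1$, $X_2$ are invertible at $A$. Then $A_k$ is invertible as well.

Take $\omega_i$ over $R[\lambda]$ and $f_i$ as in Lemma~\ref{lem:omega}. Let $u_i=[\omega_i]$, and let $\K_i$ be the Krylov matrix of $u_i$ and $C_i$. The matrices $C_i$, $\K_i$ and $\K_i^\star$ involve no inverse other than $X_i^{-1}$, so they are defined at $A$. By \eqref{eq:omega},
\[
u_i^\star L_i^{-1}f_i(C_i)u_i=P^{-1},\qquad\text{and hence}\qquad \K_i^\star X_i^{-1}f_i(C_i)\K_i=H_0 .
\]
Since $H_0$ is invertible at $A$, so are $\K_i$ and $f_i(C_i)$. In particular, no eigenvalue of $P_A$ is a root of $f_1f_2$.

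We have $C_1U^\star=U^\star C_2$. Thus $U^\star u_2$ is a root vector for $L_1$, and $U^\star u_2=g(C_1)u_1$ for some $g\in\F(\lambda)$. Then
\[
u_1^\star L_1^{-1}(g^2f_2)(C_1)u_1=u_2^\star L_2^{-1}f_2(C_2)u_2=u_1^\star L_1^{-1}f_1(C_1)u_1,
\]
so $g^2=f_1/f_2$. Hence $g$ has no zeros or poles at the eigenvalues of $P_A$, and $U^\star=g(C_1)\K_1\K_2^{-1}$ is defined and invertible at $A$. The same argument at the point $A^T$ gives the assertion for $U$.
\end{proof}

We can now prove the main result.

\begin{theorem}\label{thm:main}
Let $L$ be a division-free symmetric linearization formula, and let $d$ be its type. Then $\deg d\le k-1$, and
\[
L=U^\star\,\Sk_d\,U
\]
for a matrix $U\in\GL_k(\D)$ that is unique up to sign. Moreover, the following statements hold at every point $A$ such that $L_A$ is regular.
\begin{itemize}
\item[\rm(a)] The pencil $L_A$ is a strong linearization of $P_A$.
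\item[\rm(b)] The polynomial $P_A$ has no eigenvalue in $E(d)$.
\item[\rm(c)] The matrices $U$ and $U^\star$ are defined and invertible at $A$. If $A$ consists of symmetric matrices, then $L_A=U_A^T(\Sk_d)_AU_A$.
\end{itemize}
Conversely, every nonzero square-free $d$ with $\deg d\le k-1$ is the type of a division-free symmetric formula.
\end{theorem}
\begin{proof}
Choose $t_0\in\C\setminus E(d)$ and put $G_0=L(t_0)$. Then $\det(G_0)_A=c(A)\pi_{t_0}(A)$. By Lemma~\ref{lem:parity}, the linear forms $P(t)$, with $t\in E(d)\cup\{t_0\}$, satisfy the hypothesis of Lemma~\ref{lem:lattice}. Therefore $\deg d\le|E(d)|\le k-1$. The existence and uniqueness of $U$, as well as the converse, follow from Proposition~\ref{prop:skeleton} and Theorem~\ref{thm:rational}.

Part (a) is Theorem~\ref{thm:strong}(b). Since $c$ is a polynomial, Lemma~\ref{lem:parity} shows that $\pi_t$ divides $c$ for every $t\in E(d)$. This gives (b). By (b) and Proposition~\ref{prop:skeleton}, $(\Sk_d)_A$ is regular, so (c) follows from Lemma~\ref{lem:special}.
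\end{proof}

\begin{corollary}\label{cor:four}
Let $L$ be a division-free symmetric formula.
\begin{itemize}
\item[\rm(a)] $L$ is congruent to a pencil in $\DL(P)$.
\item[\rm(b)] Suppose that for each $t\in\C\setminus\{0\}$ there is a point $A$ such that $L_A$ is regular and has $t$ as an eigenvalue. Then $L$ is congruent to a scalar multiple of $\mathcal O_1^P$ or $\mathcal O_2^P$ if $k$ is odd, and of $\mathcal E_1^P$ or $\mathcal E_2^P$ if $k$ is even.
\end{itemize}
\end{corollary}
\begin{proof}
Since $\deg d\le k-1$, the type $d$ is an ansatz polynomial, and (a) follows from Example~\ref{ex:DL}. In (b), Theorem~\ref{thm:main}(b) forces $d=\gamma$ or $d=\gamma\lambda$, and Example~\ref{ex:four} applies.
\end{proof}

For the GFPR, the result of \cite{BMPSV} is more precise than (b), because it provides a congruence with a prescribed block-structure. The next example shows that in general the matrix $U$ must be allowed to contain inverses, even when the blocks of $L$ are linear in the coefficients.

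\begin{example}
Let $k=3$, and consider
\[
L=\begin{bmatrix}0&a_3&\lambda a_3+a_2\\ a_3&\lambda a_3&\frac12\lambda a_2\\ \lambda a_3+a_2&\frac12\lambda a_2&\lambda a_1+a_0\end{bmatrix},\qquad
Z=\begin{bmatrix}-\frac12\lambda&0&1\\1&\lambda&0\\0&1&0\end{bmatrix}.
\]
Then $\det Z=1$ and
\[
Z^TLZ=\begin{bmatrix}0&0&a_3\\0&P&2\lambda a_3+a_2\\a_3&2\lambda a_3+a_2&0\end{bmatrix}.
\]
Hence $L$ is a block-symmetric formula with $c=\pm(\det A_3)^2$. Also $e_3^TL^{-1}e_3=P^{-1}$, so $L=U^\star\mathcal O_1^PU$ for some $U$. Take a point of size one with $A_3=0$ and $A_2=1$. There $L$ is singular and $\mathcal O_1^P$ is regular. If $U$ had entries in $R$, then $U_A$ would be singular, and $L_A$ would have a constant null vector. It has none.
\end{example}

\section{Companion forms, sign characteristic and conditioning}\label{sec:consequences}

In this section we use the classification to answer three standard questions for all division-free symmetric formulas at once.

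\subsection{Symmetric companion forms}

The restriction to odd $k$ in the next theorem is known for companion forms in the usual sense \cite{DDM}. The end of the proof is a variant of the fact that an everywhere defined noncommutative rational function is a polynomial \cite{KV}.

\begin{theorem}\label{thm:companion}
Let $L$ be a division-free symmetric formula. Suppose that $L_A$ is regular at every point $A$ with entries in $\F$ for which $P_A$ is regular. Then $k$ is odd and $L=\gamma\,U^\star\mathcal O_1^PU$, where $0\neq\gamma\in\F$ and both $U$ and $U^{-1}$ have entries in $R$.
\end{theorem}
\begin{proof}
The hypothesis extends to all complex points, because $A\oplus\overline A$ is similar to a real point. By Theorem~\ref{thm:main}(b), $E(d)$ is empty. Hence $k$ is odd, $d$ is a constant $\gamma$, and $L=\gamma U^\star\mathcal O_1^PU$. By Lemma~\ref{lem:special}, $U$ and $U^{-1}$ are defined whenever $P_A$ is regular. For each $n$, the remaining points lie in the set $\{\pi_0=\pi_\infty=0\}$, which has codimension two. Thus $U_A$ is a polynomial function of the entries of $A$.

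Let $A^\circ$ be a point of size one, with entries in $\F$, at which $U$ is defined. With a central variable $\varepsilon$, expand
\[
U(A^\circ+\varepsilon\ba)=\sum_{j\ge0}\varepsilon^jU_j,\qquad U_j\in R^{k\times k}.
\]
The entries of this series lie in the skew field of fractions of $\D[\varepsilon]$. So there is a nonzero $q\in\D[\varepsilon]$ such that $(\sum_j\varepsilon^jU_j)q$ is a polynomial in $\varepsilon$, of degree $\mu$, say. At a generic point $B$, the series $\sum_j\varepsilon^j(U_j)_B$ is a polynomial in $\varepsilon$, and the leading coefficient of $q_B$ is invertible. Hence $(U_j)_B=0$ for all $j>\mu$. By (F1), $U_j=0$ for $j>\mu$, so $U$ has entries in $R$. The same argument applies to $U^{-1}$.
\end{proof}

\subsection{The sign characteristic}

Let $\delta$ be a finite real eigenvalue of a regular Hermitian matrix polynomial. For real $\lambda$ near $\delta$, the eigenvalues of its value at $\lambda$ can be chosen analytic in $\lambda$. Those that vanish at $\delta$ have the form $(\lambda-\delta)^{m_j}\theta_j(\lambda)$, with $\theta_j(\delta)\neq0$. The $m_j$ are the partial multiplicities of $\delta$, and the signs of the $\theta_j(\delta)$ form its \emph{sign characteristic}. The same definition applies to analytic Hermitian matrix functions, and it is invariant under invertible analytic $*$-congruence \cite{GLR,MNTX}. The next theorem extends results known for $\DL(P)$ and for the GFPR \cite{AT,BBFF,BDF}.

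\begin{theorem}\label{thm:sign}
Let $\F=\RR$, and let $L$ be a division-free symmetric formula of type $d$. Let $A$ consist of Hermitian matrices, and suppose that $L_A$ is regular. Then $L_A$ is Hermitian, and its sign characteristic at each finite real eigenvalue $\delta$ is that of $P_A$ multiplied by the sign of $d(\delta)$.
\end{theorem}
\begin{proof}
Since the constants are real and $A^T=\overline A$, we have $(U^\star)_A=(U_A)^*$. By Theorem~\ref{thm:main}, $L_A$ is $*$-congruent to $(\Sk_d)_A$, and $P_A$ has no eigenvalue in $E(d)$. By Proposition~\ref{prop:skeleton}, $N_A(\delta)$ is invertible. Block elimination then gives an analytic $*$-congruence near $\delta$ between $(\Sk_d)_A$ and $N_A\oplus(P_A/d)$.
\end{proof}

\subsection{Optimality of the skeletons}

Let $\delta$ be a simple finite eigenvalue of a regular matrix polynomial $F(\lambda)=\sum_{i=0}^gF_i\lambda^i$. Its absolute condition number in the chordal metric \cite{DT} is
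\[
\kappa(F,\delta)=\frac{\bigl(\sum_{i=0}^g|\delta|^{2i}\bigr)^{1/2}}{1+|\delta|^2}\,\bigl\|\Res_\delta F^{-1}\bigr\|_2 .
\]
Here $\Res_\delta F^{-1}=xy/(yF'(\delta)x)$, where the column $x$ and the row $y$ are eigenvectors. We take $g=k$ for $P_A$ and $g=1$ for pencils. The identity $\kappa(\rev F,1/\delta)=\kappa(F,\delta)$ extends the definition to $\delta=\infty$.

Let $\chi_d(\delta)$ be the chordal distance from $\delta$ to $E(d)$, with $\chi_d=1$ if $E(d)$ is empty. Bounds related to the following ones are known for $\DL(P)$ \cite{HMT} and for the block-tridiagonal pencil \cite{BDFM}.

\begin{theorem}\label{thm:cond}
Let $L$ be a division-free symmetric formula of type $d$. There are positive constants $\gamma_L$, depending only on $L$, and $\gamma_d$, depending only on $k$ and $d$, with the following property. Let $A$ be a point of any size whose matrices have spectral norm at most one, and suppose that $L_A$ is regular. Then, for every simple eigenvalue $\delta$ of $P_A$, finite or infinite,
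\[
\frac{1}{\gamma_d}\,\kappa\bigl((\Sk_d)_A,\delta\bigr)\ \le\ \frac{\kappa(P_A,\delta)}{\chi_d(\delta)}\ \le\ \gamma_L\,\kappa(L_A,\delta).
\]
\end{theorem}
\begin{proof}
We write $\lesssim$ for inequalities up to constants that do not depend on $n$, $A$ or $\delta$.

For the second inequality, suppose first that $|\delta|\le1$. Take $\omega$ over $R[\lambda]$ and $f$ as in Lemma~\ref{lem:omega}. Theorem~\ref{thm:strong}(a), with $\alpha=f\omega$ and $\beta=\omega^\star$, gives
\[
\Res_\delta P_A^{-1}=f(\delta)\,(\omega^\star)_A(\delta)\,\bigl(\Res_\delta L_A^{-1}\bigr)\,\omega_A(\delta).
\]
The factors $\omega_A(\delta)$ and $(\omega^\star)_A(\delta)$ are values of fixed noncommutative polynomials, so their norms are bounded. Since $d$ divides $f$, we have $|f(\delta)|\lesssim\chi_d(\delta)$ on the unit disk. This proves the inequality for $|\delta|\le1$. For the other eigenvalues we apply it to $\rev L$. By Lemma~\ref{lem:parity}, the exclusion set of that formula consists of the reciprocals of the points of $E(d)$.

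For the first inequality we use only that $(\Sk_d)_A$ is regular. By continuity we may assume that $\delta$ is finite. Let $x$ be a unit right eigenvector of $P_A$. Since $N_A(\delta)$ is invertible, $(\Sk_d)_A(\delta)$ has a unique null vector $z$ whose block in position $e$ is $x$. Its blocks are as follows.
\begin{itemize}
\item The blocks that correspond to the columns of $M$ are $\delta^sx,\dots,\delta x,x$.
\item If $k-r$ is even, the first block is $\delta^{s+1}x$, because $A_k$ is then invertible.
\item The last $r$ blocks are the multiples of $x$ given by the second identity in \eqref{eq:vander}.
\item The remaining $s$ blocks form a vector $z'$. The rows of $M$ show that $\|(K_s(\delta)^T\otimes I)z'\|$ is at most a constant times $1+|\delta|$ times the norm of the other blocks.
\end{itemize}
The pencil $K_s$ has full row rank everywhere, including at infinity. By compactness, its smallest singular value at $\delta$ is at least a positive constant times $1+|\delta|$. Therefore
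\[
\|z\|\lesssim\zeta(\delta):=(1+|\delta|)^{\lfloor(k-r)/2\rfloor}+\sum_{d(t)=0}|\delta-t|^{-1}.
\]
The same bound holds for the left null vector. The residue of $(\Sk_d)_A^{-1}$ at $\delta$ is a multiple of the product of these two vectors, and its diagonal block in position $e$ is $d(\delta)\Res_\delta P_A^{-1}$. Hence
\[
\frac{\kappa((\Sk_d)_A,\delta)}{\kappa(P_A,\delta)}\lesssim(1+|\delta|)^{1-k}\,|d(\delta)|\,\zeta(\delta)^2 .
\]
Near a root $t$ of $d$, the right-hand side is $O(|\delta-t|^{-1})$. As $\delta\to\infty$, it is $O(1)$ if $k-r$ is odd, and $O(|\delta|)$ if $k-r$ is even. It is bounded elsewhere, so it is $\lesssim1/\chi_d(\delta)$.
\end{proof}

\begin{remark}
Each of the four families in \cite{BMPSV} is a single formula. Thus one constant $\gamma_L$ serves for all of its regular members whose free blocks have norm at most one. The theorem also shows that $\kappa(L_A,\delta)/\kappa(P_A,\delta)$ is unbounded unless $k$ is odd and $L$ is congruent to a multiple of $\mathcal O_1^P$. Indeed, in all other cases $E(d)$ is not empty, and one can take a generic point close to a regular polynomial with an eigenvalue in $E(d)$.
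\end{remark}

\section{Conclusions and future work}

We have classified the symmetric linearization formulas with real or complex constants up to congruence. The classes that contain a division-free formula are represented by the skeletons $\Sk_d$, where $d$ is square-free of degree at most $k-1$. For such a formula, the type determines the eigenvalues that every formula in its class must exclude, the best conditioning available in the class up to a constant factor, and, for real constants, the change in the sign characteristic.

The results concern formulas that are independent of $n$, and points at which the pencil is regular. They do not cover constructions that use matrix factorizations or rank decisions, and they say nothing about minimal indices. Natural next steps are the corresponding classification for alternating and palindromic formulas, and sharp values of the constants in Theorem~\ref{thm:cond}.

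\appendix
\section{Proofs of Theorem \ref{thm:structure} and Lemma \ref{lem:lattice}}

\subsection{Auxiliary results for Theorem \ref{thm:structure}}

We begin with the centralizer of the companion matrix.

\begin{lemma}\label{lem:central}
If $W\in\D^{k\times k}$ commutes with $C_P$, then $W=g(C_P)$ for some $g\in\F(\lambda)$.
\end{lemma}
\begin{proof}
Fix an expression for $W$. Let $\Omega$ be the set of points, of all sizes, at which it can be evaluated and $A_k$ is invertible. Let $A\in\Omega$, and let $t$ be a simple eigenvalue of $P_A$. A left eigenvector of $(C_P)_A$ for $t$ is
\[
\hat y=(y,ty,\dots,t^{k-1}y),\qquad\text{where }y\ne0\text{ and } yP_A(t)=0 .
\]
A right eigenvector $\xi$ has a nonzero last block $\xi_k$, since otherwise the eigenvector equation would force all of its blocks to vanish. The matrix $W_A$ multiplies $\hat y$ and $\xi$ by scalars. These scalars are equal because $\hat y\xi\ne0$, and we denote them by $\phi(A,t)$.

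We claim that $\phi(A,t)$ does not depend on $A$. Let $A',A''\in\Omega$ both have $t$ as a simple eigenvalue. Form the point $A$ from $A'\oplus A''$ by placing an arbitrary matrix $\Delta$ in the upper right block of $A_0'\oplus A_0''$. Sums, products and inverses preserve block-triangular form. Hence $A\in\Omega$ and, after a permutation,
\[
(C_P)_A=\begin{bmatrix}C'&C_{12}\\0&C''\end{bmatrix},\qquad W_A=\begin{bmatrix}W'&W_{12}\\0&W''\end{bmatrix},\qquad C_{12}=-e_1e_k^T\otimes\Delta(A_k'')^{-1}.
\]
Since these matrices commute,
\[
C'W_{12}+C_{12}W''=W'C_{12}+W_{12}C''.
\]
Multiply this identity by $\hat y'$ on the left and by $\xi''$ on the right. The terms containing $W_{12}$ cancel, and we obtain
\[
\bigl(\phi(A'',t)-\phi(A',t)\bigr)\,y'\Delta(A_k'')^{-1}\xi_k''=0 .
\]
As $\Delta$ is arbitrary, the claim follows. We write $\phi(t)$ for the common value.

Next we show that $\phi$ is rational. Fix $A\in\Omega$ with a simple eigenvalue $t_0$, a row $y$ with $yP_A(t_0)=0$, and a column $v$ with $yv=1$. Let $A(t)$ be obtained from $A$ by replacing $A_0$ with $A_0-vyP_A(t)$. Then $A(t_0)=A$ and $yP_{A(t)}(t)=0$. For all but finitely many $t$, the point $A(t)$ lies in $\Omega$ and has $t$ as a simple eigenvalue. For these $t$,
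\[
\phi(t)=(y,ty,\dots,t^{k-1}y)\,W_{A(t)}\,(e_1\otimes v)=:g(t),
\]
and $g$ is a rational function. If $\F=\RR$, then $\phi(\bar t)=\overline{\phi(t)}$, so $g\in\RR(\lambda)$.

At a generic point, all eigenvalues are simple and avoid the finitely many exceptional values. Hence $W_A=g((C_P)_A)$ at generic points, and $W=g(C_P)$.
\end{proof}

The next lemma is obtained by taking the cyclic derivative of \eqref{eq:det}.

\begin{lemma}\label{lem:derivative}
Let $L$ be a formula. There are finitely many columns $\alpha_j\in\D[\lambda]^k$ and rows $\beta_j\in\D^{1\times k}$ such that
\[
\sum_j\beta_jL^{-1}\alpha_j\equiv P^{-1}.
\]
If $L$ is division-free, they can be chosen over $R[\lambda]$ and $R$, respectively.
\end{lemma}
\begin{proof}
Differentiate $L_A$ with respect to $A_0$ in a direction $\Delta$. By the rules for differentiating products and inverses, the result is $\sum_j(\alpha_j)_A\Delta(\beta_j)_A$, where the $\alpha_j$ and $\beta_j$ are as in the statement and do not depend on $n$, $A$ or $\Delta$. Logarithmic differentiation of \eqref{eq:det} shows that
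\[
\operatorname{tr}\Bigl(\Bigl(\sum_j\beta_jL^{-1}\alpha_j-P^{-1}\Bigr)_A\Delta\Bigr)
\]
is the derivative of $\log c$ in the direction $\Delta$. It is therefore independent of $\lambda$. Since $\Delta$ is arbitrary, the coefficients of the negative powers of $\lambda$ in $\sum_j\beta_jL^{-1}\alpha_j-P^{-1}$ vanish at generic points. By (F1), they are zero.
\end{proof}

\subsection{Proof of Theorem \ref{thm:structure}}

Suppose that $V$ has a submodule of dimension $j$ over $\D$, with $0<j<k$. Then $C$ is similar over $\D$ to a block-triangular matrix. For large $n$, the polynomial $\det(\lambda I-C_A)=\det P_A(\lambda)/\det A_k$ then has a factor of degree $jn$ over the field of rational functions of $A$. This contradicts Lemma~\ref{lem:irred} and Gauss's lemma. Hence $V$ is simple.

Take $\alpha_j$, $\beta_j$, for $j=1,\dots,J$, as in Lemma~\ref{lem:derivative}. Put $u_j=[\alpha_j]$ and $w_j=\beta_jX^{-1}$. Then
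\begin{equation}\label{eq:sum}
\sum_{j=1}^Jw_j(\lambda I-C)^{-1}u_j=P^{-1}.
\end{equation}
Consider the homomorphism of right $\D[\lambda]$-modules
\[
\Phi:V^J\longrightarrow\D((\lambda^{-1}))/\D[\lambda],\qquad(\xi_j)_j\longmapsto\sum_jw_j(\lambda I-C)^{-1}\xi_j .
\]
Its image contains the submodule generated by $P^{-1}$, which is isomorphic to $V_P$. A submodule of a quotient of $V^J$ is a direct sum of copies of $V$. Since $V$ and $V_P$ both have dimension $k$ over $\D$, they are isomorphic. This proves (a), and (b) follows from Lemma~\ref{lem:central}.

To prove (c), we reduce \eqref{eq:sum} to a single term without introducing denominators. Let
\[
\mathcal U:=\sum_j\F[C]\,u_j,\qquad \mathcal W:=\sum_jw_j\,\F[C].
\]
These $\F[\lambda]$-modules are finitely generated and torsion-free, so they are free. The left-hand side of \eqref{eq:sum} depends only on the tensor $\sum_jw_j\otimes u_j\in\mathcal W\otimes_{\F[\lambda]}\mathcal U$. Choose bases of the two modules in which the coefficient matrix of this tensor is in Smith form. We obtain a new identity of the form \eqref{eq:sum}, in which the $u_j\in\mathcal U$ are linearly independent over $\F[\lambda]$, and so are the $w_j\in\mathcal W$. Both families are then independent over $\F(\lambda)$. We keep the notation $J$ and $\Phi$ for the new identity.

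The vector $(u_j)_j$ generates $V^J$. Otherwise, since $V^J$ is semisimple, a nonzero homomorphism $V^J\to V$ would vanish on it. By (b), this would give a nontrivial relation $\sum_jg_j(C)u_j=0$ with $g_j\in\F(\lambda)$.

The map $\Phi$ is injective. Otherwise its kernel would contain the image of a nonzero homomorphism $V\to V^J$, which has the form $\xi\mapsto(g_j(C)\xi)_j$. The coefficient of $\lambda^{-1}$ would then give a nontrivial relation $\sum_jw_jg_j(C)=0$.

Thus $\Phi$ maps $V^J$ isomorphically onto the module generated by $P^{-1}$. Comparing dimensions gives $J=1$. Since $u_1\in\mathcal U$, we have $u_1=[\alpha]$ for an $\F[\lambda]$-linear combination $\alpha$ of the original $\alpha_j$. Since $w_1\in\mathcal W$, we have $w_1(\lambda I-C)^{-1}\equiv\beta L^{-1}$, entrywise, for an $\F[\lambda]$-linear combination $\beta$ of the original $\beta_j$. These $\alpha$ and $\beta$ satisfy \eqref{eq:ab}, and they are over $R[\lambda]$ when $L$ is division-free.\qed

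\subsection{Proof of Lemma \ref{lem:lattice}}

Here $\F=\C$. A \emph{lattice} is a right $R$-submodule of $\D^k$ of the form $\Gamma=UR^k$, with $U\in\GL_k(\D)$. Its dual is
\[
\Gamma^\sharp:=\{v\in\D^k:\ u^\star G_0v\in R\ \text{ for all }u\in\Gamma\}=(U^\star G_0)^{-1}R^k .
\]
Since $G_0^\star=G_0$, duality is an involution on the set of lattices, and it reverses inclusions. We call $\Gamma$ \emph{integral} if $\Gamma\subseteq\Gamma^\sharp$, that is, if $U^\star G_0U$ has entries in $R$.

The lattice $R^k$ is integral, and every integral lattice that contains it lies in $(R^k)^\sharp$. By (F2), there is a maximal integral lattice $\Gamma=UR^k$. Put
\[
G:=U^\star G_0U\in R^{k\times k},\qquad \mathcal M:=\Gamma^\sharp/\Gamma\cong R^k/GR^k .
\]
We call a submodule $\Gamma_1/\Gamma$ of $\mathcal M$ \emph{admissible} if $\Gamma_1$ is a lattice.

\smallskip
\emph{Step 1. Sums and intersections of admissible submodules are admissible.}
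Let $\Gamma_1$, $\Gamma_2$ be lattices between $\Gamma$ and $\Gamma^\sharp$. By (F2), their sum and their intersection are free. The exact sequence
\[
0\to\Gamma_1\cap\Gamma_2\to\Gamma_1\oplus\Gamma_2\to\Gamma_1+\Gamma_2\to0
\]
splits, so the two ranks add up to $2k$. Both modules contain $\Gamma$ and hence span $\D^k$, so both ranks are at least $k$. Therefore both ranks equal $k$, and both modules are lattices.

\smallskip
\emph{Step 2. Every admissible submodule has an admissible complement.}
If $\Gamma_1$ is a lattice between $\Gamma$ and $\Gamma^\sharp$, then so is $\Gamma_1^\sharp$. The lattice $\Gamma_1\cap\Gamma_1^\sharp$ is integral, so it equals $\Gamma$ by maximality. It is also the dual of the lattice $\Gamma_1+\Gamma_1^\sharp$. Hence $\Gamma_1+\Gamma_1^\sharp=\Gamma^\sharp$, and $\mathcal M=\Gamma_1/\Gamma\oplus\Gamma_1^\sharp/\Gamma$.

\smallskip
\emph{Step 3. For each $j$ there is an admissible submodule $\mathcal M_j\cong R/\ell_jR$.}
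We have
\[
\det G_A=\det U_{A^T}\det(G_0)_A\det U_A .
\]
The irreducible polynomial $\det(\ell_j)_A$ is invariant under transposition, so it has odd exponent in $\det G_A$ for all large $n$. As $\det G_A$ is a polynomial, the exponent is positive. Thus $\det(\ell_j)_A=0$ implies $\det G_A=0$ for large sizes, and hence for all sizes, by taking direct sums.

The linear form $\ell_j$ is an atom. Theorem~\ref{thm:HKV} gives $G=G_1G_2G_3$, with $R^k/G_2R^k\cong R/\ell_jR$. The chain $GR^k\subseteq G_1G_2R^k\subseteq G_1R^k\subseteq R^k$ yields admissible submodules $\mathcal M'\subseteq\mathcal M''$ with $\mathcal M''/\mathcal M'\cong R/\ell_jR$. We let $\mathcal M_j$ be the intersection of $\mathcal M''$ with an admissible complement of $\mathcal M'$.

\smallskip
\emph{Step 4. The sum of the $\mathcal M_j$ is direct.}
An admissible submodule contained in $\mathcal M_j$ corresponds to $I/\ell_jR$ for some right ideal $I\supseteq\ell_jR$. It is also a quotient of two free modules of rank $k$. By Schanuel's lemma and (F2), $I$ is free of rank one. Its generator is a left factor of $\ell_j$, so $I=R$ or $I=\ell_jR$. Hence the only admissible submodules contained in $\mathcal M_j$ are $0$ and $\mathcal M_j$.

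If the sum were not direct, Step 1 would now give $\mathcal M_j\subseteq\mathcal M_1\oplus\dots\oplus\mathcal M_{j-1}$ for some $j$. There would then be a nonzero homomorphism $R/\ell_jR\to R/\ell_iR$ with $i\neq j$. Such a homomorphism sends $1$ to the class of some $y\in R$ with $y\ell_j\in\ell_iR$. After a linear change of variables, $\ell_i$ and $\ell_j$ are two different free generators of $R$. Every monomial of $y\ell_j$ begins with $\ell_i$, so the same holds for $y$. Thus $y\in\ell_iR$ and the homomorphism is zero, a contradiction.

\smallskip
By Steps 1, 2 and 4, the module $\bigoplus_{j=1}^\nu R/\ell_jR$ is a direct summand of $\mathcal M$. It is therefore a quotient of $R^k$. We now set all the variables equal to zero, that is, we tensor with the quotient $\C$ of $R$ by the ideal that they generate. Since the $\ell_j$ have no constant term, we obtain a surjection $\C^k\to\C^\nu$. Hence $\nu\le k$.\qed

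\end{document}
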